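# The price of commitment in a planning problem with training and rematching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the planning problem of Carlier and Lachapelle, a firm assigns workers to tasks and trains them, and the initial pairs are never broken. We ask what the firm loses by this commitment. We study the deterministic, translation invariant model with $C^1$ convex costs that vanish and are minimal at the origin, the running costs being strictly convex and superlinear. In dimension one nothing is lost. In higher dimensions, nothing is lost for every choice of marginals exactly when the costs belong to one of two explicit families. In the linear-quadratic case without terminal cost, rematching at $k$ dates divides the cost by at most $2k+1$, and this is sharp in the plane. Unrestricted rematching divides it by at most $\frac2\pi(\kappa^{1/2}+\kappa^{-1/2})$, where $\kappa$ is the ratio of the extreme adjustment rates. If the dimension is allowed to grow, the worst ratio is at least $\frac2\pi\kappa^{1/2}$.

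**Keywords:** optimal transport, optimal control, dynamic assignment, rigidity.

## 1 Introduction

The Monge–Kantorovich problem describes a firm that assigns workers of skills $x$ to tasks of types $y$ at least average cost (see Villani [10]). Carlier and Lachapelle [3] let the firm also change the skills over time, by costly training. Their *coupled problem* is again a transport problem, whose cost is the value function of a control problem. Such costs are also studied by Hindawi, Pomet and Rifford [7]. The reduction rests on an assumption made in the introduction of [3]: a worker keeps the same task during the whole period.

Since skills change, the firm may well wish to break some pairs. It could give a worker a temporary task while training him for another one. We ask for which costs this freedom is worthless, and how much it can be worth otherwise.

The closest results come from the control of swarms. Emerick and Bamieh [4] solve the problem with free rematching when the costs of mismatch and of motion are both multiples of the squared Euclidean norm and the initial measure is absolutely continuous. The solution follows a Wasserstein geodesic, so no pair is broken. Emerick, Patterson and Bamieh [5] treat quadratic costs on the line. In the other direction, Terpin, Lanzetti and Dörfler [9] identify the discrete time problem with a multi-marginal transport problem, and show by an example on three states that two marginals need not suffice. We know of no earlier characterization of the costs for which commitment is free, and of no sharp bound on the loss.

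We work with the calculus of variations model of [3, §2.3], under the convexity and normalization assumptions of paragraph 2.1. In dimension at least two, commitment is free for all marginals in exactly two situations. In the first, which contains the case of [4], all costs are multiples of one homogeneous function, up to a reflection. In the second, the terminal cost is a multiple of the mismatch cost and solves the stationary Hamilton–Jacobi equation. For any other costs, some firm with two workers gains by a single exchange.

We then measure the loss for quadratic costs without terminal cost. It is caused by different skills adjusting at different rates. If $\kappa$ is the ratio of the extreme rates, the worst ratio of the two values, over all dimensions, horizons and marginals, is $\frac2\pi\sqrt\kappa+O(\kappa^{-1/2})$. If the firm may rematch at only $k$ dates, the worst ratio over all such quadratic models is exactly $2k+1$.

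Section 2 sets up the problem and settles dimension one. Section 3 contains the characterization. Section 4 gives the linear-quadratic bounds and the examples showing their sharpness.

## 2 The problem with rematching

### 2.1 The optimization problem

Fix a horizon $T>0$. The mismatch cost $c$, the training cost $F$ and the terminal cost $\phi$ are nonnegative convex $C^1$ functions on $\mathbb R^d$ that vanish at $0$. We assume that $c$ and $F$ are strictly convex and superlinear. The conjugate $c^*$ and the Hamiltonian $H(p):=F^*(-p)$ then have the same properties as $c$ and $F$, and $\nabla c^*=(\nabla c)^{-1}$. Moreover
$$F(u)+H(p)\ge -p\cdot u,\quad\text{with equality if and only if } u=-\nabla H(p). \tag{2.1}$$

A *market* is a pair $(\mu_0,\nu_0)$ of compactly supported probability measures on $\mathbb R^d$. A *policy* is a jointly measurable process $(X_t,Y_t)_{t\in[0,T]}$ such that $X$ has absolutely continuous paths, $X_0$ has law $\mu_0$, and $Y_t$ has law $\nu_0$ for every $t$. The probability space only labels the workers: $X_t$ is a worker's skill and $Y_t$ is his current task. The condition on $Y$ is an incompressibility constraint, as in Brenier's generalized flows [2]. The cost of a policy is
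$$\mathbb E\Big(\int_0^T\big(c(X_t-Y_t)+F(\dot X_t)\big)dt+\phi(X_T-Y_T)\Big). \tag{2.2}$$

Let $V$ be the infimum of (2.2). Let $V_k$ be the infimum over policies for which $Y$ is constant in time on each of $[t_0,t_1),\dots,[t_k,T]$, for some dates $0=t_0<t_1<\dots<t_k<T$. These dates are chosen by the firm and are common to all workers. Thus
$$V_0\ge V_1\ge\dots\ge V.$$

Write $W_f(\mu,\nu)$ for the least value of $\int f(x-y)\,d\gamma$ over transport plans $\gamma$ between $\mu$ and $\nu$. Then $V_0=W_w(\mu_0,\nu_0)$, where
$$w(z):=\inf_{Z_0=z}\int_0^T\big(c(Z_t)+F(\dot Z_t)\big)dt+\phi(Z_T). \tag{2.3}$$
This is the coupled problem of [3].

### 2.2 Preliminaries

Problem (2.3) has a unique minimizer $Z$, by Tonelli's theorem and strict convexity. Bounded perturbations of $\dot Z$ on the sets $\{|\dot Z|\le M\}$ give the optimality condition
$$\dot Z_t=-\nabla H(P_t),\qquad P_t:=\nabla\phi(Z_T)+\int_t^T\nabla c(Z_s)\,ds. \tag{2.4}$$

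The function $w$ is strictly convex. Translating the optimal path gives $w(z+e)\le w(z)+P_0\cdot e+o(|e|)$, so $w$ is differentiable and $\nabla w(z)=P_0$. It is also superlinear, since a path from $z$ either stays outside the ball of radius $|z|/2$ or has length at least $|z|/2$. Hence $\nabla w$ is a bijection of $\mathbb R^d$. We label optimal paths by $p=\nabla w(z)$ and write $Z_t(p)$, $P_t(p)$. Note that $P_0(p)=p$ and $P_t(0)=0$.

In computing $V$ we may assume that $X$ is uniformly bounded. Indeed, replacing $X_t$ by $X_0$ on the event $\{\sup_t|X_t|>M\}$ raises the cost by at most a constant times the probability of this event. For such a policy, let $\mu_t$ be the law of $X_t$ and set $f(t):=W_c(\mu_t,\nu_0)$. Then $|f(t)-f(s)|\le C\,\mathbb E|X_t-X_s|$, so $f$ is continuous. The cost (2.2) is at least
$$\mathbb E\int_0^TF(\dot X_t)\,dt+\int_0^Tf(t)\,dt+W_\phi(\mu_T,\nu_0). \tag{2.5}$$

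### 2.3 The one-dimensional case

**Proposition 2.1.** *If $d=1$, then $V=V_0$ for every market.*

*Proof.* On the line, the coupling by quantile functions is optimal for every convex function of the difference [10, §2.2]. Take a bounded policy and set $t_i=iT/n$. On the probability space $(0,1)$, let $\tilde X_{t_i}$ and $\tilde Y$ be the quantile functions of $\mu_{t_i}$ and $\nu_0$. Interpolate $\tilde X$ linearly in time. The resulting policy breaks no pair.

By optimality of quantile couplings and Jensen's inequality, its training cost is at most that of $X$. By convexity, its mismatch cost on $[t_i,t_{i+1}]$ is at most $\frac T{2n}(f(t_i)+f(t_{i+1}))$. Its terminal cost is $W_\phi(\mu_T,\nu_0)$. Letting $n\to\infty$ shows that $V_0$ is at most (2.5). □

## 3 The multidimensional case

**Theorem 3.1.** *Let $d\ge2$, and let $T,c,F,\phi$ be as in paragraph 2.1. The following are equivalent.*

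1. *$V=V_0$ for every market.*
2. *$V_1=V_0$ whenever $\mu_0$ and $\nu_0$ are each uniform on two points.*
3. *At least one of the following holds:*
   - **(H)** *$c$ is positively homogeneous of some degree $r>1$, and $F(u)=a\,c(-u)$, $\phi=b\,c$ for some $a>0$, $b\ge0$;*
   - **(S)** *for some $\alpha>0$, one has $\phi=\alpha c$ and $H(\alpha\nabla c)=c$ on $\mathbb R^d$.*

*Proof.* Clearly 1 implies 2.

**3 implies 1.** In both cases there is a $C^1$ function $\alpha:[0,T]\to[0,\infty)$ such that
$$H(\alpha(t)\nabla c)=(1+\alpha'(t))\,c,\qquad \alpha(T)c=\phi. \tag{3.1}$$
In case (S) it is constant. In case (H), let $q=r/(r-1)$. Then $H=a^{1-q}c^*$ and $c^*(\nabla c)=(r-1)c$. So (3.1) reads $\alpha'=\theta\alpha^q-1$, $\alpha(T)=b$, with $\theta=(r-1)a^{1-q}$. The backward solution stays between $b$ and $\theta^{-1/q}$, hence exists on $[0,T]$.

By (2.1) and (3.1), every absolutely continuous path satisfies
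$$-\frac d{dt}\big(\alpha(t)c(Z_t)\big)\le c(Z_t)+F(\dot Z_t). \tag{3.2}$$
Equality holds if $\dot Z_t=-\nabla H(\alpha(t)\nabla c(Z_t))$. This equation has a solution on $[0,T]$ from any initial point, by Peano's theorem and because $c(Z_t)$ is nonincreasing along solutions. Hence $w=\alpha(0)c$.

Take a bounded policy and $s<t$. On an enlarged probability space, choose $\hat Y$ of law $\nu_0$ with $\mathbb E\,c(X_t-\hat Y)=f(t)$. Applying (3.2) to $X-\hat Y$ on $[s,t]$ gives
$$\alpha(s)f(s)\le\alpha(t)f(t)+\mathbb E\int_s^tF(\dot X)+(t-s)\Big(f(t)+C\sup_{s\le\tau\le t}\mathbb E|X_\tau-X_t|\Big).$$
Sum over a partition of $[0,T]$ and let its mesh tend to $0$. It follows that $V_0=\alpha(0)f(0)$ is at most (2.5).

**2 implies 3.**

*Step 1: the costates evolve by homotheties.* Let $p\neq p'$, and put $z=Z_0(p)$, $z'=Z_0(p')$. Choose $e$ with $(p-p')\cdot e>0$. Consider workers $z+\varepsilon e$ and $z'$, and tasks $\varepsilon e$ and $0$. For small $\varepsilon>0$,
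$$w(z)+w(z')<w(z+\varepsilon e)+w(z'-\varepsilon e).$$
So $V_0$ is attained by pairing them in the order listed, with skills $\varepsilon e+Z_s(p)$ and $Z_s(p')$.

Keep these skills and exchange the tasks at a date $t\in(0,T)$. By (2.4), the cost changes by
$$\frac\varepsilon2\big(P_t(p)-P_t(p')\big)\cdot e+o(\varepsilon).$$
By assumption this change is nonnegative. As $e$ is arbitrary in an open half-space,
$$P_t(p)-P_t(p')\in\mathbb R_+(p-p').$$

We conclude by a classical argument of affine geometry. Taking $p'=0$ gives $P_t(p)=\beta(t,p)p$ with $\beta(t,p)\geq0$. For linearly independent $p,p'$, the inclusion forces $\beta(t,p)=\beta(t,p')$. Since $d\ge2$, the factor does not depend on $p$. By continuity, $P_t(p)=\beta(t)p$ on all of $[0,T]$, where $\beta\ge0$ is $C^1$ and $\beta(0)=1$. With $\lambda:=-\beta'$, (2.4) becomes
$$Z_t(p)=\nabla c^*(\lambda(t)p),\qquad \dot Z_t(p)=-\nabla H(\beta(t)p),\qquad\nabla\phi(Z_T(p))=\beta(T)p. \tag{3.3}$$
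Differentiating in $t$ shows that
$$H(\beta(t)p)-c(Z_t(p))\quad\text{does not depend on }t. \tag{3.4}$$

*Step 2: an equation along rays.* Fix $p\ne0$ and set
$$g(\rho)=p\cdot\nabla c^*(\rho p),\qquad h(\rho)=p\cdot\nabla H(\rho p).$$
Both functions are continuous and strictly increasing on $\mathbb R$, and vanish at $0$. Applying (3.3) to $sp$ yields
$$\frac d{dt}\,g(s\lambda(t))=-h(s\beta(t))\qquad(s>0). \tag{3.5}$$
Thus $\lambda$ is nonincreasing, and strictly decreasing where $\beta>0$.

Suppose $\lambda(T)<0$. Then $p\cdot Z_T(p)<0$, and $\nabla\phi(Z_T)\cdot Z_T\ge0$ forces $\beta(T)=0$. Since $\beta'(T)>0$, this contradicts $\beta\geq0$. Hence $\lambda\ge0$ and $\beta$ is nonincreasing. Let $T^*=\sup\{t:\beta(t)>0\}$. Both $\beta$ and $\lambda$ are positive on $I:=[0,T^*)$.

The function $G(\rho)=\int_1^2g(s\rho)\,ds$ is $C^1$ on $(0,\infty)$, with
$$\rho\, G'(\rho)=2g(2\rho)-g(\rho)-G(\rho)>0.$$
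By (3.5), $G\circ\lambda$ is $C^1$ on $I$ with negative derivative. The same is therefore true of $\lambda$. Using (3.5) again, for all $s>0$, we see that $g$ is $C^1$ on $(0,\infty)$. With $\rho=s\lambda(t)$, equation (3.5) becomes
$$h(\alpha(t)\rho)=\chi(t)\,\rho\, g'(\rho)\qquad(t\in I,\ \rho>0). \tag{3.6}$$
Here $\alpha:=\beta/\lambda$ and $\chi:=-\lambda'/\lambda$ are positive, continuous and independent of $p$.

*Step 3: if $\alpha$ is constant on $I$, then (S) holds.* In this case $\beta(t)=e^{-t/\alpha}$ on $I$. Hence $T^*=T$ and $\lambda=\beta/\alpha$ on $[0,T]$. By (3.3), $Z_T(p)$ ranges over $\mathbb R^d$ and $\nabla\phi=\alpha\nabla c$. So $\phi=\alpha c$.

Let $E(p)=H(p)-c(\nabla c^*(p/\alpha))$. By (3.4), $E(p)=E(e^{-T/\alpha}p)$. Iterating gives $E(p)=E(0)=0$, that is, $H(\alpha\nabla c)=c$.

*Step 4: otherwise (H) holds.* Let $\Theta(p)=p\cdot\nabla H(p)$, which is positive for $p\ne0$. The numbers $s>0$ for which $\Theta(sp)/\Theta(p)$ is independent of $p\neq0$ form a multiplicative group. By (3.6) with $\rho=1$,
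$$\frac{\Theta(\alpha(t)p)}{\Theta(\alpha(0)p)}=\frac{\alpha(t)\chi(t)}{\alpha(0)\chi(0)}.$$
So the group contains the nontrivial interval $\alpha(I)/\alpha(0)$, and is all of $(0,\infty)$. The ratio is continuous and multiplicative in $s$, hence equals $s^q$ for some $q$.

Thus $h(\rho)=\rho^{q-1}\Theta(p)$ for $\rho>0$, and $q>1$ because $h(0+)=0$. In particular $H(p)=\int_0^1h=\Theta(p)/q$ is homogeneous of degree $q$. Now (3.6) at $t=0$, together with $g(0)=0$, gives $g=\sigma h$ on $(0,\infty)$, where
$$\sigma=\frac{\alpha(0)^{q-1}}{(q-1)\chi(0)}$$
does not depend on $p$. Integrating over $[0,1]$ gives $c^*=\sigma H$. By conjugation, $c$ is homogeneous of degree $q/(q-1)$, and $F(u)=a\,c(-u)$ with $a^{q-1}=\sigma$.

It remains to identify $\phi$. If $\lambda(T)=0$, then (3.3) gives $Z_T=0$ and $\beta(T)=0$. The quantity (3.4) then vanishes, which reads $\beta^q=(q-1)\sigma\lambda^q$. This would make $\alpha$ constant. Hence $\lambda(T)>0$, and (3.3) gives $\phi=\frac{\beta(T)}{\lambda(T)}c$. □

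**Nonhomogeneous examples.** Every training cost $F$ as above, of class $C^2$ with Hessian between two positive multiples of the identity, occurs in case (S). This is the Hessian assumption of [3, §2.3]. Given $\alpha>0$, define $c$ by
$$c^*(p):=\int_0^1H(\alpha sp)\,\frac{ds}{s^2}.$$
The Hessian $\alpha^2\int_0^1D^2H(\alpha sp)\,ds$ again lies between two positive multiples of the identity, so $c$ is admissible. Differentiating along rays gives
$$c(\nabla c^*(p))=p\cdot\nabla c^*(p)-c^*(p)=H(\alpha p).$$
With $\phi=\alpha c$, commitment is therefore free. If $F$ is not quadratic, it is not homogeneous, and Theorem 3.1 shows that every other terminal cost makes rematching profitable in some market.

## 4 The linear-quadratic case

Throughout this section,
$$c(z)=\tfrac12\,z\cdot Az,\qquad F(u)=\tfrac12\,u\cdot Bu,\qquad\phi=0,$$
with $A,B$ symmetric positive definite. Section 4 of [3] is the case $A=B=\mathrm{id}$. After a linear change of variables,
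$$F(u)=\tfrac12|u|^2,\qquad c(z)=\tfrac12\sum_i\omega_i^2z_i^2,\qquad w(z)=\tfrac12\sum_im_iz_i^2,\qquad m_i=\omega_i\tanh(\omega_iT).$$
The *rates* $\omega_i>0$ are the square roots of the eigenvalues of $B^{-1}A$. Let $\omega_-$ and $\omega_+$ be the least and greatest of them, and set $\kappa=\omega_+/\omega_-$. By Proposition 2.1 and Theorem 3.1, commitment is free in all markets exactly when $\kappa=1$. Ratios of values below are taken over markets with $V_0>0$.

### 4.1 Finitely many dates

**Theorem 4.1.** *For all $d,A,B,T$, every market and every $k\geq0$,*
$$V_0\le(2k+1)\,V_k.$$

*Proof.* For a scalar function $z\in H^1(0,\ell)$, let $e=\int_0^\ell(\dot z^2+\omega^2z^2)$. Apply the Cauchy–Schwarz inequality for this quadratic form to $z$ and each of the functions $\sinh\omega(t-\ell/2)$ and $\cosh\omega(\ell-t)$. After an integration by parts, this gives
$$(z(0)-z(\ell))^2\le\frac2\omega\tanh\Big(\frac{\omega\ell}2\Big)e,\qquad z(0)^2\le\frac1\omega\coth(\omega\ell)\,e. \tag{4.1}$$

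Take a policy of finite cost with $k$ dates. Let $t_j$ be the start of a longest interval of the partition, and $\ell$ its length. Consider one coordinate $(x,y)$ of one worker's path, with rate $\omega$, and put $s=\omega\ell$. We have
$$x(0)-y(t_j)=\sum_{i<j}\big(x(t_i)-x(t_{i+1})\big)+\big(x(t_j)-y(t_j)\big).$$
Apply (4.1) to $x-y$ on each interval, and then Cauchy–Schwarz to the sum:
$$\omega\,\big(x(0)-y(t_j)\big)^2\le\Big(2k\tanh\frac s2+\coth s\Big)\int_0^T\big(\dot x^2+\omega^2(x-y)^2\big)dt. \tag{4.2}$$

Since $\omega T\le(k+1)s$, the addition formula gives
$$\tanh(\omega T)\le\tanh s+\frac{\tanh (ks)}{\cosh^2s}\le\Big(1+\frac k{\cosh s}\Big)\tanh s.$$
Also $1/\cosh s\le4/(e^s+1)=2-2\tanh(s/2)$. Therefore
$$\tanh(\omega T)\Big(2k\tanh\frac s2+\coth s\Big)\le2k\tanh\frac s2+1+\frac k{\cosh s}\le2k+1.$$

Multiply (4.2) by $\frac12\tanh(\omega T)$ and sum over the coordinates. We find that $w(X_0-Y_{t_j})$ is at most $2k+1$ times the cost of the worker. The index $j$ is the same for all workers, so $\mathbb E\,w(X_0-Y_{t_j})\ge V_0$. □

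### 4.2 Free rematching

**Theorem 4.2.** *For all $d,A,B,T$ and every market,*
$$V_0\le\frac2\pi\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)V.$$

*Proof.* Let $\tau=\min\big(T,\pi/(2\sqrt{\omega_-\omega_+})\big)$ and $\rho=\pi/(2\tau)$. For a coordinate $(x,y)$ of rate $\omega$, Poincaré's inequality gives $\int_0^\tau\dot x^2\ge\rho^2\int_0^\tau(x-x(0))^2$. Pointwise,
$$(x(0)-y)^2\le(\rho^{-2}+\omega^{-2})\big(\rho^2(x-x(0))^2+\omega^2(x-y)^2\big).$$
With $s=\omega/\rho$, it follows that
$$\frac1\tau\int_0^\tau\omega\tanh(\omega T)\,(x(0)-y)^2dt\le\frac2\pi\tanh(\omega T)\Big(s+\frac1s\Big)\int_0^\tau\big(\dot x^2+\omega^2(x-y)^2\big)dt. \tag{4.3}$$

We claim that $\tanh(\omega T)(s+1/s)\le\kappa^{1/2}+\kappa^{-1/2}$. We always have $s\le\kappa^{1/2}$, so the claim is clear if $s\ge\kappa^{-1/2}$. Otherwise $\tau=T$, so that $\omega T=\pi s/2$, and $s<1$. Then
$$\tanh\Big(\frac{\pi s}2\Big)\Big(s+\frac1s\Big)=\frac4\pi\sum_{n\ge1\text{ odd}}\frac{1+s^2}{n^2+s^2}\le2\tanh\frac\pi2<2,$$
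because each term is nondecreasing in $s$. This proves the claim.

Sum (4.3) over the coordinates and take expectations. The theorem follows, since $\mathbb E\,w(X_0-Y_t)\ge V_0$ for each $t$. □

### 4.3 Sharpness

**A conveyor belt in the plane.** Our first market has two rows of workers, which must move in opposite directions along the fast skill. The tasks circulate around the two rows, so that almost every worker holds a suitable task at every stage of his training.

**Theorem 4.3.** *Let $d=2$. For every $k$, the supremum of $V_0/V_k$ over $A,B,T$ and markets is $2k+1$. For fixed $\kappa$, the corresponding supremum of $V_0/V$ is at least $\frac3{4\sqrt2}\sqrt\kappa$.*

*Proof.* Take the rates $1$ and $\varepsilon=1/\kappa$. Let $L>1$ and define $D>0$ by $m_2D^2=2Lm_1$. On $\mathbb R/2L\mathbb Z$, let $\sigma$ equal $1$ on $[0,L)$ and $-1$ on $[L,2L)$. Let $\theta$ be its primitive with $|\theta|\le L/2$. Put
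$$y(u)=\big(\theta(u),\tfrac D2\sigma(u)\big),\qquad x(u)=y(u)-\sigma(u)e_1.$$
Let $\mu_0$ and $\nu_0$ be the laws of $x(U)$ and $y(U)$, with $U$ uniform.

Every transport plan is the law of $(x(U),y(U'))$ for some uniform $U,U'$. Let $p$ be the probability that $\sigma(U)\ne\sigma(U')$. The horizontal displacement is $\Delta=\theta(U')-\theta(U)+\sigma(U)$. Since $\Delta^2\ge2\sigma(U)\Delta-1$, and $U,U'$ have the same law,
$$\mathbb E\Delta^2\ge1+2\,\mathbb E\big[(\sigma(U)-\sigma(U'))\theta(U')\big]\ge1-2Lp.$$
The plan thus costs at least $\frac12\big(m_1(1-2Lp)+m_2D^2p\big)=m_1/2$. Hence $V_0\ge m_1/2$.

Take $\xi\in H^1_{\rm loc}[0,\infty)$ with $\xi(0)=0$, and a Borel function $\eta:[0,\infty)\to[0,1]$. Consider the policy
$$X_t=x(U)+\xi(t)\sigma(U)e_1,\qquad Y_t=y(U-1+\eta(t)).$$
With probability $1-(1-\eta)/L$, the worker and his task are in the same row, and $X_t-Y_t=\pm(\xi-\eta)e_1$. Otherwise the vertical mismatch is $D$ and the horizontal one is at most $|\xi|+2$. Twice the cost is therefore at most
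$$\int_0^T\Big(\dot\xi^2+(\xi-\eta)^2+(1-\eta)\Big(\frac{2\varepsilon^2m_1}{m_2}+\frac{(|\xi|+2)^2}L\Big)\Big)dt.$$
Let $L\to\infty$ and then $T\to\infty$, so that $m_1\to1$ and $m_2\to\varepsilon$. The upper limit of the ratio of the cost to $V_0$ is at most
$$J:=\int_0^\infty\big(\dot\xi^2+(\xi-\eta)^2+2\varepsilon(1-\eta)\big)dt.$$

For the first assertion, put $\delta=1/(2k+1)$ and use the dates $t_j=j\ell$. Let $\eta=(2j+1)\delta$ on the interval starting at $t_j$, so that $\eta=1$ after $t_k$. On each of the first $k$ intervals take
$$\xi-\eta=\delta\,\frac{\sinh(t-t_j-\ell/2)}{\sinh(\ell/2)},$$
and after $t_k$ take $\xi-\eta=-\delta e^{t_k-t}$. Then $\xi$ is continuous, $\xi(0)=0$, and
$$J\le\delta^2\big(2k\coth(\ell/2)+1\big)+2\varepsilon k\ell.$$
As $\varepsilon\to0$ and then $\ell\to\infty$, this bound tends to $1/(2k+1)$. Together with Theorem 4.1, this proves the first assertion.

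For the second, take $\xi=\eta=1-(1-t\sqrt{\varepsilon/2})_+^2$, which gives $J=\frac{4\sqrt2}3\sqrt\varepsilon$. □

**The worst market in high dimension.** When the dimension is free, the worst ratio is given by a problem for a single worker. He may hold any task at any time, provided that committing to it from the start would have cost at least $1$. For distinct rates $\omega_1,\dots,\omega_d$ and a horizon $T$, let
$$M:=\inf\Big\{\int_0^T\big(F(\dot\xi)+c(\xi-\eta)\big)dt\ :\ \xi\in H^1,\ \xi(0)=0,\ \eta\in L^2,\ w(\eta(t))\ge1\text{ a.e.}\Big\}.$$

**Proposition 4.4.** *Consider all linear-quadratic models with horizon $T$ whose rates are $\omega_1,\dots,\omega_d$, with arbitrary positive multiplicities. The infimum of $V/V_0$ over these models and their markets is $M$.*

The construction uses homology covers of graphs of large girth. Their good embeddings in Hilbert space were exploited, for another purpose, by Arzhantseva, Guentner and Špakula [1] and by Khukhro [8].

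*Proof.* Take a policy of finite cost, and let $\Pi_i$ be the projection on the coordinates of rate $\omega_i$. Set
$$\xi_i(t)=V_0^{-1/2}\|\Pi_i(X_t-X_0)\|_{L^2},\qquad\eta_i(t)=V_0^{-1/2}\|\Pi_i(Y_t-X_0)\|_{L^2}.$$
Then $w(\eta(t))=\mathbb E\,w(X_0-Y_t)/V_0\ge1$. By the triangle inequality, the cost of $(\xi,\eta)$ is at most that of the policy divided by $V_0$. Hence $V\ge MV_0$.

Conversely, let $(\xi,\eta)$ be admissible for $M$. By approximation in $L^2$, we may assume that $\eta$ takes its values in a finite list $\eta^1,\dots,\eta^n\in\mathbb Q^d$, with $n\ge3$ and $w(\eta^j)\ge1$. Choose $\delta>0$, as small as we wish, such that all $\eta^j$ lie in $\delta\mathbb Z^d$. Then choose an integer $g$ with $2gm_1\delta^2/\pi^2\ge1$.

*The labels.* There are finite $n$-regular graphs with no cycle shorter than $g$ (Erdős and Sachs [6]). Passing to the bipartite double cover, we obtain a bipartite one, with parts $S,S'$. By König's theorem its edges split into $n$ perfect matchings $v_j:S\to S'$. Denote by $(u,j)$ the edge from $u\in S$ to $v_j(u)$.

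Let $N$ be large. For $a\in(\mathbb Z/N)^{S\times\{1,\dots,n\}}$, define
$$\partial a=\sum_{u,j}a_{uj}\big(\mathbf 1_{v_j(u)}-\mathbf 1_u\big)\in(\mathbb Z/N)^{S\cup S'}.$$
Fix $o\in S$ and set
$$\mathcal X=\{(u,a):u\in S,\ \partial a=\mathbf 1_u-\mathbf 1_o\},\qquad\mathcal Y=\{(v,a):v\in S',\ \partial a=\mathbf 1_v-\mathbf 1_o\}.$$
The set $\mathcal X$ contains $(o,0)$. For each $j$, the map $(u,a)\mapsto(v_j(u),a+\mathbf 1_{(u,j)})$ is a bijection from $\mathcal X$ to $\mathcal Y$.

*The market.* To each $a$ associate the point
$$\Big(\sum_ja_{uj}\eta^j,\ \delta a_{u1},\dots,\delta a_{un}\Big)_{u\in S}\in(\mathbb R/N\delta\mathbb Z)^{(d+n)|S|}.$$
It is well defined because $\eta^j\in\delta\mathbb Z^d$. In each block $u$, give the first $d$ coordinates the rates $\omega_1,\dots,\omega_d$, and the $n$ auxiliary coordinates the rate $\omega_1$.

Realize each factor $\mathbb R/N\delta\mathbb Z$ as a round circle of length $N\delta$ in its own plane, both coordinates of which carry the rate of that factor. This gives a point $\Phi(a)\in\mathbb R^{2(d+n)|S|}$. Let $\mu_0,\nu_0$ be the images under $\Phi$ of the uniform measures on $\mathcal X,\mathcal Y$.

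*Every commitment is expensive.* Let $(u,a)\in\mathcal X$ and $(v,a')\in\mathcal Y$. The difference $e=a'-a$ satisfies $\partial e=\mathbf 1_v-\mathbf 1_u$.

Suppose that $e$ is nonzero on at least $g$ edges. Each corresponding auxiliary circle contributes a chord of length at least $2\delta/\pi$. By the choice of $g$, we get $w(\Phi(a)-\Phi(a'))\ge1$.

Otherwise the support of $e$ is a nonempty forest. At each leaf $\partial e$ is nonzero, so the only possible leaves are $u$ and $v$. The forest is thus a path from $u$ to $v$. It has exactly one edge $(u,j)$ at $u$, and $e_{uj}=1$. The first $d$ coordinates of block $u$ therefore differ by $\eta^j$ modulo $N\delta$. Chords over arcs of fixed length tend to that length as $N\to\infty$, so
$$w(\Phi(a)-\Phi(a'))\ge w(\eta^j)-o(1),$$
uniformly in the pair. In both cases the cost is at least $1-o(1)$, so $\liminf_{N\to\infty}V_0\ge1$.

*A cheap policy.* Draw $(u,a)$ uniformly in $\mathcal X$. Let $R$ be the linear map that sends the $i$-th basis vector of $\mathbb R^d$ to the positive unit tangent, at $\Phi(a)$, of the $i$-th circle of block $u$. This map preserves $F$ and $c$. Put
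$$X_t=\Phi(a)+R\,\xi(t),\qquad Y_t=\Phi(a+\mathbf 1_{(u,j)})\quad\text{when }\eta(t)=\eta^j.$$
By the bijections above, $Y_t$ has law $\nu_0$. Moreover
$$|Y_t-X_0-R\,\eta(t)|\le\delta+o(1)\qquad(N\to\infty).$$
The cost of this policy is therefore at most that of $(\xi,\eta)$ plus $C\delta+o(1)$, where $C$ does not depend on the graph. Let $N\to\infty$ and then $\delta\to0$. □

**Theorem 4.5.** *Let $K(\kappa)$ be the supremum of $V_0/V$ over all dimensions, horizons, markets and matrices $A,B$ with ratio of extreme rates $\kappa$. Then*
$$\frac2\pi\sqrt\kappa\ \le\ K(\kappa)\ \le\ \frac2\pi\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big).$$

*Proof.* The upper bound is Theorem 4.2. The lower bound is trivial for $\kappa=1$. Otherwise take the rates $1$ and $\varepsilon=1/\kappa$, and $T>\tau:=\pi/(2\sqrt\varepsilon)$. For $t\le\tau$ set
$$\eta(t)=\Big(\sqrt{2/m_1}\,\sin(\sqrt\varepsilon\,t),\ \sqrt{2/m_2}\,\cos(\sqrt\varepsilon\,t)\Big),\qquad\xi(t)=(\eta_1(t),0),$$
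and keep both constant afterwards. Then $w(\eta)=1$, and no cost is paid after $\tau$. Hence
$$M\le\frac\tau2\Big(\frac\varepsilon{m_1}+\frac{\varepsilon^2}{m_2}\Big)\longrightarrow\frac\pi2\sqrt\varepsilon\qquad(T\to\infty).$$
Proposition 4.4 concludes the proof. □

We have not determined the leading constant in a fixed dimension. In the plane, Theorems 4.2 and 4.3 place it between $3/(4\sqrt2)\approx0.53$ and $2/\pi\approx0.64$.

**The role of the terminal cost.** Theorem 4.1 does not extend to arbitrary quadratic $\phi$. Take $T=1$, workers $\pm(1,1)$, tasks $\pm(1,-1)$, and
$$c=z_1^2+\varepsilon z_2^2,\qquad\phi=\varepsilon z_1^2+z_2^2,\qquad F=|u|^2/\varepsilon,\qquad0<\varepsilon\le1.$$
A committed worker starts with mismatch $(0,\pm2)$ or $(\pm2,0)$. He either moves a distance $1$ or keeps that coordinate of the mismatch at least $1$ in absolute value. Hence $V_0\ge1$. Giving no training and exchanging the tasks just before $T$ shows that $V_1\le8\varepsilon$.
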